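# Quasi-Polynomial Approximation Schemes for Drone Delivery on Trees with Two Groups of Similar Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Drone Delivery Problem with respect to time* (DDT), $k$ agents with different speeds and restricted movement areas relay a package through an $n$-vertex graph. Bartlmae, Hene, Könen and Röglin [ISAAC 2025] showed that, with selectable starting positions, it is NP-hard to approximate within any polynomially encodable factor even on a path. They also gave exact algorithms for instances whose movement areas overlap little.

We show that on trees the overlap may be arbitrary if the speeds are structured. Let $\kappa$ be the least number such that the agents split into two groups, each with speeds within a factor $\kappa$. The gap between the groups is unrestricted. For selectable as well as fixed starting positions and every fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximation on trees in time $2^{\kappa\cdot\operatorname{polylog}(\kappa nk)}$ times a polynomial in the input size. This is a quasi-polynomial approximation scheme whenever $\kappa$ is polylogarithmic. Under the Exponential Time Hypothesis, the exponent is optimal up to polylogarithmic factors, already on paths.

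## 1 Introduction

A delivery fleet often consists of two kinds of vehicles, such as ground couriers and drones. Vehicles of one kind have comparable speeds, while the two kinds may differ greatly. Many vehicles may be licensed for the same part of a route. We ask how well a delivery by such a fleet can be planned.

We use the model of Erlebach, Luo and Spieksma [8]. Each agent is confined to a connected subgraph, and the agents hand a package to one another to bring it from $s$ to $t$ as early as possible. Starting positions are either selectable (DDT-SP) or fixed (DDT-FP).

Bartlmae, Hene, Könen and Röglin [3] proved that DDT-SP is inapproximable on paths. Their reduction uses both heavily overlapping areas and a long hierarchy of widely separated speeds. Their algorithms restrict the overlap. We restrict the speeds instead.

The *spread* $\kappa$ of an instance is the least number such that the agents can be split into two groups, possibly empty, in each of which the speeds differ by a factor of at most $\kappa$. Every instance with two speeds has spread $1$. If $\rho$ is the ratio of the largest to the smallest speed, then $\kappa\le\sqrt\rho$.

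**Related Work.** Without movement restrictions, the fastest delivery of one package in a graph can be found in polynomial time [5, 6], and there is an FPTAS in the plane [9]. With restrictions, Erlebach et al. [8] give an $O(\min\{n,k\})$-approximation for DDT-FP and show that it is essentially optimal on general graphs, even for equal speeds. They also prove that DDT-FP is NP-hard on paths. Bartlmae, Hene and Luo [4] show that two speeds suffice for this. They further show that DDT-SP with two speeds is hard to approximate within $n^{1-\varepsilon}$ on grids. Small spread alone therefore does not help on general networks.

On a path, DDT-SP is the subinterval cover problem of Luo et al. [12], who give a polynomial algorithm for two speeds. Bartlmae et al. [3] solve it for arbitrary speeds in time $O(2^ww^2k)$, where $w$ is the treewidth of the intersection graph of the areas. For general graphs they use the maximum degree of the intersection graph as a second parameter. To our knowledge, no approximation scheme was known for either variant on paths with unbounded overlap, even for constant $\rho$.

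**Our Results.** Section 3 shows what any algorithm must pay for the spread under the Exponential Time Hypothesis (ETH). We write $|I|$ for the encoding length of an instance.

**Theorem 1.** *Assume ETH, and fix rationals $\alpha>1$ and $0\le\gamma<1$. Neither DDT-SP nor DDT-FP has an $\alpha\kappa^\gamma$-approximation with running time $2^{o(\kappa^{1-\gamma}/\log\kappa)+\operatorname{polylog}|I|}$, even on paths with at most four speeds.*

Our main results, proved in Sections 4 and 5, match this bound. Let $\Lambda=(1+1/\varepsilon)\log(2\kappa nk)$.

**Theorem 2.** *For every $\varepsilon>0$, DDT-SP on trees has a deterministic $(1+\varepsilon)$-approximation with running time $2^{(1+\kappa/\varepsilon)\Lambda^{O(1)}}\cdot\operatorname{poly}(|I|)$.*

**Theorem 3.** *For every $\varepsilon>0$, DDT-FP on trees has a deterministic $(1+\varepsilon)$-approximation with running time $2^{(1+\kappa/\varepsilon)\Lambda^{O(1)}}\cdot\operatorname{poly}(|I|)$.*

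For polylogarithmic $\kappa$ these are quasi-polynomial approximation schemes, whatever the overlap, the edge lengths and the number of speeds. The theorems also allow large $\varepsilon$. Taking $1+\varepsilon=\alpha\kappa^\gamma$ gives the exponent $\kappa^{1-\gamma}\operatorname{polylog}(\kappa nk)$. By Theorem 1, this whole trade-off between time and approximation is optimal under ETH, up to polylogarithmic factors in the exponent.

We divide the route recursively and describe the agents that cross each division by a few representative areas. For fast agents this resembles geometric grouping in bin packing [11] and profile rounding for unsplittable flow [2]. Rounding uses up some agents, and we compensate by letting others fly farther.

The difficulty lies with the slow agents. Losing a single one can increase the delivery time by an unbounded factor. We rematch them through a fractional matching, a device also used in throughput maximization [1], but here nothing may be discarded. The main new step is to show that some balanced division always has enough slack in Hall's condition to absorb all rounding errors (Lemmas 9 and 10).

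## 2 Preliminaries

**Setting.** An instance consists of a tree with $n$ vertices and nonnegative rational edge lengths $\ell$, two vertices $s\ne t$, and a set $A$ of $k$ agents. Agent $a$ has a rational speed $v_a>0$ and a subtree as its movement area. In DDT-FP it also has a starting vertex in that subtree. Handovers take place at vertices and take no time. We assume that delivery is possible. We call $c_a=1/v_a$ the *pace* of $a$, and put $\lambda=\lfloor\log_2(n+k)\rfloor+1$.

We draw the $s$–$t$ path from left to right. An *interval* is a subpath with at least one edge, and intervals are *disjoint* if they share no edge. The *area* $I_a$ is the part of the path that $a$ may use. Agents that can use no edge of the path are deleted.

A *leg* is a pair $(P,a)$ with an interval $P\subseteq I_a$, called its *piece*. It costs $c_a\ell(P)$. For a set $M$ of legs, $c(M)$ is its total cost and $\ell(M)$ is the total length of its pieces. A *schedule* is a set of legs with distinct agents whose pieces partition the path.

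**Useful Properties.** It suffices to consider such schedules (cf. [8]). Indeed, for each edge of the path, consider the last time the package crosses it towards $t$. An agent that performs two of these crossings travels between them anyway, so it can keep the package throughout.

In DDT-SP, the delivery time of a schedule $S$ is $c(S)$. In DDT-FP, let $\operatorname{arr}_a(x)$ be the time $a$ needs to reach $x$, and let $\operatorname{rem}(x)$ be the time $S$ needs from $x$ to $t$ without waiting. The delivery time is
$$\max_{([x,y],a)\in S}\big(\operatorname{arr}_a(x)+\operatorname{rem}(x)\big).\tag{1}$$

We use two elementary operations.

- *Trimming.* If legs with distinct agents cover the path, then deleting some and shortening others yields a schedule.
- *Rounding paces.* Let $0<\eta\le1$. In each of the two groups, round every pace up to a value $c/(1+\eta)^i$, where $c$ is the largest pace of the group. This leaves $O(\log(2\kappa)/\eta)$ paces, does not increase the spread, and increases delivery times by a factor of at most $1+\eta$.

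**Cut Trees.** A *box* is a pair $(B,c)$ of an interval and a pace. A leg $(P,a)$ *fits* it if $P\subseteq B\subseteq I_a$ and $c_a=c$. A set of legs *fits $b$ boxes* if there are $b$ boxes such that each leg fits one of them.

**Definition 4 (Cut tree).** A *cut tree* of a schedule is a rooted binary tree whose inner nodes carry intervals. Pieces and agents are sent down from the root. At a node with interval $H$, a piece goes to the first child if it is contained in $H$, and an agent does so if its area is contained in $H$. Everything else goes to the second child. At most one piece may arrive at each leaf.

A leg $(P,a)$ is *cut* at a node if both $P$ and $a$ arrive there and go to different children. Then $P\subseteq H$ and $I_a\not\subseteq H$. The tree has *width* at most $b$ if, at every node, the legs cut there fit $b$ boxes.

## 3 Inapproximability on Path Graphs

As in [3], we separate gadgets by edges that only dedicated agents can cross quickly. To keep the construction nearly linear, we route truth values through three stacks, an idea familiar from book embeddings of subdivisions [7].

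By the sparsification lemma [10], ETH excludes algorithms for 3-SAT that are subexponential in the number of clauses. Replace the occurrences of each variable by fresh variables linked in a cycle of implications, and negate variables where necessary. We may then assume that the formula has $\nu$ variables, each occurring twice positively and once negatively, and that time $2^{o(\nu)}$ is impossible.

Fix an integer $g\ge2$. For $i\in\{1,2,3,4\}$, an agent of *type* $i$ has speed $g^{i-1}$, and an edge of type $i$ has length $g^{i-1}$. An *error* occurs if an agent carries the package over an edge of higher type. This takes time at least $g$, whereas every other crossing takes time at most $1$.

Edges of type 4 are *walls*. Each wall has its own type-4 agent, confined to that edge. The subpaths between walls are *stations*. In a schedule without errors, every other agent works in at most one station.

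**Wires.** A *wire* of type $i\le3$ has two *anchor* edges of type $i$ in different stations. It has one or two *site* edges directly before its left anchor and one directly after its right anchor. Sites have type 1. The wire has two agents of type $i$. The *short* agent covers the anchors and everything between them. The *long* agent additionally covers the sites of the wire.

We build the path from left to right and keep one stack of open wires for each type. A wire is pushed at its left anchor and popped at its right anchor. Only a topmost wire may be popped.

**Gadgets.** Write $o$ for a site, $E_i$ for an anchor of type $i$, and $\mid$ for a wall. Each gadget is followed by a wall. *Helpers* are agents of type 1.

- A *variable gadget* is $oE_2\mid ooE_2\mid oE_2$. It opens three wires, labelled with the first positive, the negative, and the second positive occurrence of the variable. One helper extends from the first site to the second, and another from the third site to the fourth.
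- A *move gadget* is $E_i\,o\,E_j$ with $i\ne j$. It closes a wire of type $i$ and opens one of type $j$ with the same label. The site belongs to both wires.
- A *clause gadget* for $r$ literals consists of $r$ stations $E_2\,o$. They close the wires labelled with the occurrences in the clause. There are $r-1$ helpers, each extending from the first site to the last.

We place all variable gadgets first and all clause gadgets last. In between, move gadgets put stack 2 into the required order by radix sort. A pass distributes its wires to stacks 1 and 3 according to one bit and then moves them back, one stack after the other. This is stable and takes $6\nu$ moves. The path thus has $m=O(\nu\log\nu)$ edges, and the spread is $g$.

**Lemma 5.** *There is a schedule without errors if and only if the formula is satisfiable.*

*Proof.* Consider a schedule without errors. We claim that the anchors of each wire are crossed by its own two agents, one each. Use induction over the wires, ordered by decreasing type and then by opening time.

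Let $e$ be an anchor of a wire $\omega$. Helpers cover only anchors of type 2 and cannot cross them. Suppose an agent of another wire covers $e$ and is fast enough. That wire has a higher type or lies below $\omega$ on the stack, and it has no anchor in the station of $e$. By induction, the agent works in another station. So $e$ is crossed by an agent of $\omega$. The claim follows because the two anchors lie in different stations.

Call a wire *active* if its long agent crosses its right anchor. By the claim, a site can be crossed only by a helper or by a long agent that crosses an anchor of the same station. This has three consequences.

- Each clause gadget closes an active wire, as it has only $r-1$ helpers.
- If a move gadget opens an active wire, it also closes an active wire.
- If the negative wire of a variable gadget is active, both helpers are needed in the middle station. Both positive wires are then inactive.

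Setting a variable to true exactly when its negative wire is inactive therefore satisfies the formula.

Conversely, given a satisfying assignment, make the wires of true literals active and all others inactive. Long agents cross the sites next to their anchors. In every gadget the helpers suffice for the remaining sites. ∎

*Proof of Theorem 1.* For DDT-SP, the optimum is at most $m$ if the formula is satisfiable and at least $g$ otherwise.

For DDT-FP, concatenate $q=mg^3$ copies of the instance and choose arbitrary starting positions. Every agent can reach every point of its area by time $q$. The optimum is thus at most $q+qm\le2qm$ in the first case and at least $qg$ in the second.

Let $g$ be the least integer with $g^{1-\gamma}>2\alpha m$. An $\alpha\kappa^\gamma$-approximation then distinguishes the cases. The instances have size polynomial in $\nu$, and $\kappa^{1-\gamma}/\log\kappa=O(\nu)$. The stated running time would be $2^{o(\nu)}$. ∎

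## 4 An Approximation Scheme for Selectable Positions

We first show how to optimize over schedules that have a narrow and shallow cut tree. We then prove that some nearly optimal schedule has such a tree.

Let $h$ be the number of distinct paces. An agent is *fast* if its pace is at most $\kappa$ times the smallest pace, and *slow* otherwise. By the definition of spread, the slow paces also differ by a factor of at most $\kappa$.

### 4.1 An Algorithm for Cut Trees

**Lemma 6.** *Let $b,D\ge1$. In time $(n+k)^{O(bD^2)}\operatorname{poly}(|I|)$ one can compute a schedule that costs no more than any schedule with a cut tree of width at most $b$ and depth at most $D$, provided one exists.*

*Proof.* A *task* $(R,A',U,X)$ consists of a set $R$ of path edges, a set $A'$ of agents, and multisets $U,X$ of at most $k$ boxes each. The boxes in $U$ are borrowed and act as additional agents. The boxes in $X$ are owed.

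A solution partitions $R$ into pieces carried by members of $A'\uplus U$. It also assigns to each $(B,c)\in X$ an agent of $A'$ with pace $c$ whose area contains $B$. No member of $A'\uplus U$ is used twice, and only the pieces incur cost. Schedules are the solutions of the initial task, which has all edges, all agents and $U=X=\emptyset$.

We solve a task by returning the cheapest of the following candidates, if there is one.

First, we try solutions with at most one piece. We enumerate its carrier and serve $X$ by bipartite matching.

Second, at recursion depth less than $D$, we enumerate

- an interval $H$, and a set $J$ that is an interval or empty;
- a multiset $Y$ of at most $k$ boxes, at most $b$ of them distinct;
- splits $U=U_1\uplus U_2$ and $X=X_1\uplus X_2$.

With $A_H=\{a\in A':I_a\subseteq H\}$, we recursively solve
$$(R\cap J,\ A_H,\ U_1\uplus Y,\ X_1)\quad\text{and}\quad(R\setminus J,\ A'\setminus A_H,\ U_2,\ X_2\uplus Y).$$
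We combine the solutions by replacing each box of $Y$ in the first with the agent assigned to it in the second. The result is valid, and the costs add.

Now let $S$ have a cut tree as stated, and fix a box for each cut leg. Associate a task with each node. Here $R$ is the union of the arriving pieces, and $A'$ is the set of arriving agents. For each leg cut above the node, put its box into $U$ if its piece arrives, and into $X$ if its agent arrives.

The tasks of the children are among those enumerated: take for $J$ the union of the pieces of $S$ contained in $H$. At a leaf, $S$ supplies a solution with at most one piece. By induction, the result costs at most $c(S)$.

Finally, $U$ and $X$ contain at most $bD$ distinct boxes each. Every call therefore makes $(n+k)^{O(bD)}$ recursive calls. ∎

### 4.2 Fast Agents

**Lemma 7.** *Let $K\ge1$ be an integer. Consider legs with disjoint pieces in an interval $[x,x']$ and distinct agents of equal pace whose areas all contain $x$. These agents can be given new legs, at most one each, that cover the old pieces, fit $O(K\lambda)$ boxes within $[x,x']$, and are longer in total by at most $\ell([x,x'])/K$. The same holds if all areas contain $x'$.*

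*Proof.* Number the legs $(P_1,a_1),(P_2,a_2),\dots$ from right to left. For a residue $r$ modulo $K$, merge $P_j$, $P_{j+1}$ and the gap between them whenever $j\equiv r$. For some $r$, these gaps have total length at most $\ell([x,x'])/K$. Give the $i$-th resulting piece from the right to $a_i$.

If the rightmost old piece in it is $P_j$, then $i\le j-\lfloor(j-1)/K\rfloor$. The set
$$Q=\{p2^e:1\le p\le2K,\ e\ge0\}$$
contains some $q$ with $i\le q\le j$. For $j\le2K$ take $q=j$. Otherwise choose $e$ with $K2^e<j\le K2^{e+1}$ and round $j$ down to a multiple of $2^e$.

The interval from $x$ to the right end of $P_q$ contains the new piece because $q\le j$. It lies in $I_{a_i}$ because $i\le q$. Only $O(K\lambda)$ elements of $Q$ are at most $k$. The last assertion is symmetric. ∎

**Lemma 8.** *For every $\delta>0$ there is a schedule of cost at most $(1+\delta/2)\mathrm{OPT}$ with the following properties. Its slow legs cost at most $\mathrm{OPT}$. For every vertex $x$, its fast legs $(P,a)$ with $x\in I_a$ fit $O((1+\kappa/\delta)h^2\lambda^3)$ boxes.*

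*Proof.* Take a balanced binary search tree on the vertices of the path. It has at most $\lambda$ levels. The *territory* of a node is the subpath formed by the vertices in its subtree. Assign each fast agent to the highest node $z$ in its area. The area then lies in the territory of $z$.

Start with an optimal schedule, and fix $z$ and a fast pace. Among the corresponding legs, at most one has $z$ in the interior of its piece; it gets its own box. Apply Lemma 7 with $K=\lceil2\kappa h\lambda/\delta\rceil$ to the legs on each side of $z$. Do this for all nodes and fast paces, and trim the result.

Territories on one level are disjoint. If the path has length $L$, the added length is therefore at most $h\lambda L/K$. Every fast pace is at most $\kappa$ times the smallest, so the added cost is at most $\kappa h\lambda\,\mathrm{OPT}/K\le\delta\,\mathrm{OPT}/2$. Slow pieces only shrink.

A vertex lies in at most $\lambda$ territories, and each of them accounts for $O(hK\lambda)$ boxes. ∎

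### 4.3 Slow Agents

We cannot afford to lengthen slow legs. We keep their pieces and permute their agents.

Let $M$ be a set of $N$ legs with distinct agents and disjoint pieces $P_1,\dots,P_N$, numbered from left to right. A *rematching* of $M$ is a set of legs that pairs the same agents bijectively with the same pieces.

In this subsection, pieces are identified with their indices, and $(x,y]=\{x+1,\dots,y\}$ for integers $0\le x\le y\le N$. The *range* of an agent is $(l_a,r_a]=\{i:P_i\subseteq I_a\}$. The agent is *inside* $(x,y]$ if its range is contained in $(x,y]$. Define the *deficit*
$$d(x,y)=(y-x)-|\{a:a\text{ is inside }(x,y]\}|.$$
This is the slack in Hall's condition. It also counts the legs whose piece is in $(x,y]$ and whose agent is not inside. For $x\le u\le y\le v$, inclusion–exclusion gives
$$d(x,y)+d(u,v)=d(x,v)+d(u,y)+|\{a:x\le l_a<u,\ y<r_a\le v\}|.\tag{2}$$

Fix $(u,v]$. A leg with its piece in $(u,v]$ *enters from the left* if $l_a<u$ and $r_a\le v$. Let $f(y)$ count these legs with piece in $(u,y]$, and put
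$$\mu(y)=\min\{f(y),\,f(v)-f(y)\}.$$
We call $(u,v]$ *left-flexible* if
$$d(x,y)\ge\mu(y)/2\qquad\text{for all }x\le u\le y\le v.$$
Entering from the right and being right-flexible are the mirror images. We call $(u,v]$ *flexible* if it is both left- and right-flexible.

**Lemma 9.** *Let $N\ge8\lambda^2$ and $\beta=\lfloor N/(8\lambda^2)\rfloor$. There is a flexible $(u,v]$ with $\beta\le v-u\le N-\beta$.*

*Proof.* We start from a set of small deficit near the middle and adjust its ends.

*The starting set.* For $0\le i\le\lambda+1$, let $W_i$ be the set of integers within distance $1/2+i\lambda\beta$ of $N/2$. All of them lie between $\beta$ and $N-\beta$, since $(\lambda+1)\lambda\beta\le N/4$. Let $d_i^*$ be the least $d(x,y)$ such that $y-x\ge\beta$ and at least one of $x,y$ is in $W_i$.

These are nonnegative integers, and $d_0^*\le N<2^\lambda$. Hence $d_{i+1}^*\ge d_i^*/2$ for some $i\le\lambda$. Let $(u_0,v_0]$ attain $d_i^*$. By symmetry, assume $u_0\in W_i$.

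*The left end.* Let $\chi_u(y)$ count the legs with $l_a<u$ and piece in $(u,y]$. A *violation at $u$* is a pair $(x,y)$ with
$$x\le u\le y,\qquad y-x<\beta,\qquad d(x,y)<\chi_u(y)/2.$$
Its *value* is $\chi_u(y)$. Start with $u=u_0$. While there is a violation, choose one with the largest $y$ and replace $u$ by $x$.

Consider such a step. For $y'>y$ we have
$$\chi_x(y')\le d(x,y)+\chi_u(y')-\chi_u(y)\le\chi_u(y').$$
A violation $(x',y')$ at $x$ with $y'>y$ would thus be a violation at $u$, contrary to the choice of $y$. So the next violation has $y'\le y$, and its value satisfies $\chi_x(y')\le d(x,y)<\chi_u(y)/2$. Values are positive integers below $2^\lambda$, so there are at most $\lambda$ steps. The final $u$ satisfies $u_0-\lambda\beta\le u\le u_0$. In particular, $u\in W_{i+1}$.

In every step, $y\le u_0+\beta\le v_0$ and $d(x,y)\le\chi_u(y)\le d(u,y)$. Hence (2) gives $d(x,v_0)\le d(u,v_0)$. The final $u$ therefore has $d(u,v_0)\le d_i^*$.

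*The right end.* Choose $v\ge u+\beta$ to minimize $d(u,v)$. Then $d(u,v)\le d_i^*$ and $\beta\le v-u\le N-\beta$.

For $u\le y\le v\le x$, we have $d(u,x)\ge d(u,v)$, so (2) gives $d(y,x)\ge d(y,v)$. The right side is at least the number of legs that enter from the right and have their piece in $(y,v]$. Thus $(u,v]$ is right-flexible.

For left-flexibility, let $x\le u\le y\le v$. There are three cases.

1. If $y-x<\beta$, then $d(x,y)\ge\chi_u(y)/2\ge f(y)/2$, because no violation remains.
2. If $y-x\ge\beta$ and $y<u+\beta$, then $y\in W_{i+1}$. Hence $d(x,y)\ge d_i^*/2\ge d(u,v)/2\ge f(v)/2$.
3. If $y\ge u+\beta$, then $d(u,y)\ge d(u,v)$, and (2) gives
$$d(x,y)\ge d(x,v)+|\{a:x\le l_a<u,\ y<r_a\le v\}|.$$
Consider a leg that enters from the left and has its piece in $(y,v]$. The first term counts it if $l_a<x$, and the second counts it otherwise. Hence $d(x,y)\ge f(v)-f(y)$. ∎

**Lemma 10.** *Let $(u,v]$ be flexible, let $K\ge6$ be an integer, and let $c_{\max}$ be the largest pace in $M$. There is a rematching of cost at most $c(M)+11c_{\max}\ell(M)/K$ in which the legs with piece in $(u,v]$ and agent not inside $(u,v]$ fit $O(h^2K\lambda)$ boxes.*

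*Proof.* We truncate the ranges that reach into $(u,v]$ at a few positions, called portals. We then serve most of each piece fractionally at its old pace. Flexibility will ensure that the remainder can be served as well.

*Portals.* For an integer $m\ge1$, define an increasing bijection of $[0,m]$ by
$$\varphi_m(\xi)=\xi+\min\{\xi,m-\xi\}/K.$$
Let $Z_m$ be the orbit of $m/2$ under $\varphi_m$ and its inverse. It approaches $0$ and $m$ geometrically, so $\lceil z\rceil$ takes $O(K\log 2m)$ values for $z\in Z_m$. For each $0<\xi<m$, some $z\in Z_m$ satisfies $\xi<z\le\varphi_m(\xi)$. Put $Z_0=\emptyset$.

Let $F:\{u,\dots,v\}\to\{0,\dots,m\}$ be nondecreasing. The *portals of $(F,m)$* are the positions $\min\{y:F(y)\ge z\}$ for $z\in Z_m$, where these exist. We use two kinds of pairs.

- For each pace $c$ we use $(f_c,m_c)$. Here $f_c$ is defined like $f$ but counts only legs of pace $c$, and $m_c=f_c(v)$. Note that $\sum_c\min\{f_c(y),m_c-f_c(y)\}\le\mu(y)$.
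- We use $(\Gamma,f(v))$, where
$$\Gamma(y)=\max_{x\le u}\Big(|\{a:x\le l_a<u,\ r_a\le y\}|-(u-x)\Big).$$
This function is nondecreasing, and $x=u$ shows that it is nonnegative. Moreover, $\Gamma(y)\le f(y)$: at most $u-x$ of the counted agents have their piece in $(x,u]$, and the others are counted by $f(y)$.

The *left portals* are $u$, $v$ and the portals of all these pairs. There are $O(hK\lambda)$ of them. For $u\le y<v$, let $y^+$ be one less than the first left portal after $y$. For each of our pairs, no $z\in Z_m$ satisfies $F(y)<z\le F(y^+)$. Hence
$$F(y^+)-F(y)\le\min\{F(y),m-F(y)\}/K.\tag{3}$$
For $F(y)=0$, this uses that $Z_m$ accumulates at $0$.

*Truncation.* For every agent with $l_a<u\le r_a\le v$, round the right end of its range down to a left portal. Treat the agents with $u\le l_a\le v<r_a$ symmetrically, using right portals. The symbols $l_a,r_a$ keep their original meaning. Let $\tilde d$ be the deficit for the truncated ranges.

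Any rematching that respects the truncated ranges has the required boxes. They are the smallest intervals containing the pieces of $(u,y]$ for a left portal $y$, or of $(y,v]$ for a right portal $y$, combined with each pace. It remains to find a cheap rematching of this kind.

*Shifting.* Number the legs of pace $c$ that enter from the left as $1,\dots,m_c$, from left to right. Let agent $j$ serve piece $i$ to an extent equal to $1-1/K$ times the measure of
$$\{\xi:\ i-1<\xi<i,\ \ j-1<\varphi_{m_c}(\xi)<j\}.$$
If this set is nonempty, then $i\le\lceil z\rceil\le j$ for some $z\in Z_{m_c}$. The position of piece $\lceil z\rceil$ is a portal, so the truncated range of agent $j$ contains piece $i$. Each piece receives $1-1/K$. Each agent supplies at most $1$, since $\varphi_{m_c}$ has slope at least $1-1/K$.

Shift the legs entering from the right symmetrically. Every other agent fully serves its own piece, which survives truncation.

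Let $\psi(x,y)$ be the amount that the pieces in $(x,y]$ receive from agents whose truncated range is not inside $(x,y]$. We claim that
$$\psi(x,y)\le(1+10/K)\,\tilde d(x,y)\qquad\text{for all }x\le y.\tag{4}$$

*Proof of (4) for $x<u\le y<v$.* We first show that truncation leaves enough slack. By flexibility,
$$\sigma:=d(u,y)-\Gamma(y)=\min_{x'\le u}d(x',y)\ge\mu(y)/2.$$
Since $\Gamma(y)\le f(y)\le d(u,y)$, we have
$$\min\{\Gamma(y),f(v)-\Gamma(y)\}\le\mu(y)+f(y)-\Gamma(y)\le3\sigma.$$
So (3) gives $\Gamma(y^+)-\Gamma(y)\le\sigma/2$. The truncated range of an agent with $l_a<u$ ends at or before $y$ exactly if $r_a\le y^+$. The agents inside $(u,y]$ are unchanged. Therefore
$$\tilde d(x,y)\ge d(u,y)-\Gamma(y^+)\ge\sigma/2\ge\mu(y)/4.\tag{5}$$

Next we bound the rounding errors. Let $e_1$ count the legs of $M$ whose piece is in $(x,y]$ and whose truncated range is not inside. Let $e_2$ count those whose truncated range is inside and whose piece is not in $(x,y]$. Then $\tilde d(x,y)=e_1-e_2$. A leg counted by $e_2$ enters from the left and has its piece in $(y,y^+]$. Applying (3) to all $f_c$ gives $e_2\le\mu(y)/K$.

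We compare $\psi(x,y)$ with $e_1$. Unshifted legs contribute equally to both. A leg entering from the right with its piece in $(x,y]$ is counted by $e_1$, and this piece receives at most $1$. Consider a leg entering from the left with its piece in $(x,y]$. If its agent contributes to $\psi(x,y)$, the leg is counted by $e_1$, and the agent supplies at most $1$.

This leaves the agents that enter from the left and have their own piece beyond $y$. Those of pace $c$ supply at most $\Delta_c=i-\varphi_{m_c}^{-1}(i)$ to $(x,y]$, where $i=f_c(y)$. By the definition of $\varphi_{m_c}$, we have $K\Delta_c\le\min\{i,m_c-i\}+\Delta_c$. Thus $\sum_c\Delta_c\le\mu(y)/(K-1)$. With (5) we obtain
$$\psi(x,y)\le\tilde d(x,y)+\frac{2\mu(y)}{K-1}\le\Big(1+\frac8{K-1}\Big)\tilde d(x,y),$$
which implies (4).

*Proof of (4) in the other cases.* The case $u<x\le v<y$ is symmetric. In all remaining cases, truncation does not change which agents are inside $(x,y]$. So $\tilde d(x,y)=d(x,y)$, and unshifted legs contribute equally to $\psi$ and $d$. For shifted legs we argue as follows.

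- If $y<u$ or $x>v$, they contribute nothing.
- If $u\le x\le y\le v$, each of their pieces in $(x,y]$ is counted by $d(x,y)$ and receives at most $1$.
- If $x\le u$ and $v\le y$, each of their agents that is not inside is counted by $d(x,y)$ and supplies at most $1$.

Hence $\psi(x,y)\le\tilde d(x,y)$, and (4) is proved.

*Completion.* Divide the fractional assignment by $1+10/K$. Give every agent supply $1$ and every piece demand $1$, and consider what is still unassigned. For each $(x,y]$, the remaining demand of its pieces minus the remaining supply of the truncated agents inside it equals
$$\tilde d(x,y)-\psi(x,y)/(1+10/K)\ge0.$$
For any set of agents, the union of their truncated ranges splits into maximal runs of consecutive pieces, and each of these agents is inside one run. Hall's condition therefore holds for the remaining supplies and demands. Their totals agree, so the assignment extends to a fractional perfect matching that respects the truncated ranges.

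Each piece receives at least $(K-1)/(K+10)\ge1-11/K$ from agents of its old pace. The fractional matching thus costs at most $c(M)+11c_{\max}\ell(M)/K$. By integrality of the bipartite perfect matching polytope, some integral one costs no more. ∎

### 4.4 Combining Both Groups

**Lemma 11.** *For every $\delta>0$, some schedule of cost at most $(1+\delta)\mathrm{OPT}$ has a cut tree of width $O((1+\kappa/\delta)h^2\lambda^4)$ and depth at most $17\lambda^3$.*

*Proof.* Start with the schedule of Lemma 8 and build the tree from the root. A slow leg is *live* at a node if its piece and its agent both arrive there. Let $N$ be the number of live legs, and put $K=6+\lceil352\kappa\lambda^3/\delta\rceil$.

Suppose $N\ge8\lambda^2$. Apply Lemmas 9 and 10 to the live legs. The rematching does not change which legs are cut at earlier nodes. Give the node the largest interval $H$ that contains $P_{u+1},\dots,P_v$ but contains neither $P_u$ nor $P_{v+1}$, where these exist.

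A live piece lies in $H$ exactly if its index is in $(u,v]$. The area of a live agent lies in $H$ exactly if the agent is inside $(u,v]$. Thus the slow legs cut here fit $O(h^2K\lambda)$ boxes. Each child has at most $N-\beta\le(1-1/(16\lambda^2))N$ live legs. This case therefore occurs on at most $16\lambda^3$ levels.

Suppose $N<8\lambda^2$. If at most one piece arrives, the node is a leaf. Otherwise let $H$ be the smallest interval containing the left half of the arriving pieces. Each slow leg that is cut gets its own box. This adds at most $\lambda$ levels.

In both cases, the area of a fast leg that is cut contains an endpoint of $H$. Lemma 8 bounds the number of boxes for these legs, and the width follows.

The live pieces of different nodes on one level are disjoint. By Lemma 8 and the definition of spread, the total length of the slow pieces times the largest slow pace is at most $\kappa\,\mathrm{OPT}$. All rematchings together therefore add at most $16\lambda^3\cdot11\kappa\,\mathrm{OPT}/K\le\delta\,\mathrm{OPT}/2$. ∎

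*Proof of Theorem 2.* Round the paces with $\eta=\min\{\varepsilon,1\}/3$, so that $h=O(\Lambda)$. Run the algorithm of Lemma 6 with the width and depth of Lemma 11 for $\delta=\varepsilon/2$. The approximation factor is at most $(1+\eta)(1+\delta)\le1+\varepsilon$. The running time is $2^{O((1+\kappa/\varepsilon)h^2\lambda^{11})}\operatorname{poly}(|I|)$. ∎

## 5 An Approximation Scheme for Fixed Positions

We divide the delivery into short phases and solve each as an instance of DDT-SP. The obstacle is that an agent may be able to reach several phases in time. However, such an agent can cross everything it can reach in time $O(\mathrm{OPT})$. Lemma 7 is therefore affordable for it even if it is slow.

Write $I_a(\theta)=\{x\in I_a:\operatorname{arr}_a(x)\le\theta\}$. In a tree, this is a possibly empty subpath of length at most $2\theta/c_a$.

*Proof of Theorem 3.* Let $\eta$ be a sufficiently small constant multiple of $\min\{\varepsilon,1\}$. Round the paces, which leaves $h=O(\Lambda)$ of them, and let $\mathrm{OPT}$ refer to the rounded instance. If $\mathrm{OPT}=0$, the path has length $0$ and we trim its cover by the sets $I_a(0)$. Otherwise, by trying polynomially many powers of two, we may assume that we know $T$ with $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$. Put $\Delta=\eta T$.

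*Phases.* Fix an optimal schedule and let $\tau(x)=\mathrm{OPT}-\operatorname{rem}(x)$. By (1), each agent satisfies $\operatorname{arr}_a(x)\le\tau(x)$ throughout its piece. Make each leg on which $\tau$ rises to or past a multiple of $\Delta$ a *single phase*. The maximal runs of the remaining legs are *short phases*, and each costs at most $\Delta$.

This gives $O(1/\eta)$ phases $R_i=[z_{i-1},z_i]$, with costs $C_i$ summing to at most $\mathrm{OPT}$. Let $\theta_i$ be a multiple of $\Delta$ with
$$\tau(z_{i-1})+2\Delta\le\theta_i\le\tau(z_{i-1})+3\Delta.$$
A leg within $R_i$ is *punctual* if its agent can reach the left end of its piece by time $\theta_i$. Consider any schedule of punctual legs that costs $C_i'$ in phase $i$. By (1), its delivery time is at most
$$\max_i\Big(\theta_i+\sum_{j\ge i}C_j'\Big)\le\mathrm{OPT}+3\Delta+\sum_j\max\{0,C_j'-C_j\}.\tag{6}$$

We enumerate all $z_i$ and $\theta_i$, as well as the single phases and their agents. We check that these agents are distinct and punctual, and set them aside. For a short phase let $I_a^i=I_a(\theta_i)\cap R_i$. Every leg of $a$ within $I_a^i$ is punctual.

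Call an agent *shared* if $I_a(2T)$ contains some $z_j$, and *private* otherwise. Since $\theta_i\le2T$, a private agent has $I_a^i\ne\emptyset$ for at most one $i$.

*Shared agents.* Suppose a shared agent $a$ has its optimal piece in a short phase $R_i$. Then $I_a(2T)$ contains this piece and an endpoint $z$ of $R_i$. Group these legs by their phase, their pace $c$, the endpoint $z$, and the distance from $z$ to the piece rounded down to a multiple of $\Delta/c$. That distance is at most $4T/c$, so there are $O(h/\eta^2)$ groups.

Let $[x,x']$ be the smallest interval containing the pieces of a group. Each piece has length at most $\Delta/c$, so $\ell([x,x'])\le2\Delta/c$. Suppose $z=z_{i-1}$. Then the area of each agent in the group contains $x$, and $x$ is within distance $\Delta/c$ of its piece. Hence $\operatorname{arr}_a(x)\le\tau(z_{i-1})+2\Delta\le\theta_i$, that is, $x\in I_a^i$. If $z=z_i$, the same argument gives $x'\in I_a^i$.

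Apply Lemma 7 to each group, with the areas $I_a^i$ and $K=\lceil h/\eta^2\rceil$. Each group adds cost at most $2\Delta/K$, so the total increase is $O(\Delta)$. After trimming within each phase, all legs of shared agents together fit $O(h^2\lambda/\eta^4)$ boxes.

*Separating the phases.* For each short phase we enumerate these boxes and their multiplicities. By bipartite matching we reserve a distinct shared agent for each copy of a box. A box $(B,c)$ of phase $i$ requires an agent with pace $c$ and $B\subseteq I_a^i$.

On each short phase we then form an instance of DDT-SP. Its agents are the copies of its boxes and the private agents with areas $I_a^i$. It has at most $k$ agents and spread at most $\kappa$. We apply Theorem 2 with $\varepsilon/2$ and replace the boxes by the reserved agents. We discard any choice for which the matching or one of the instances is infeasible, and return the best schedule found.

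Every schedule obtained uses distinct agents and punctual legs. For the correct choice, the instance of a short phase $i$ has optimum at most $C_i+E_i$, where $E_i\ge0$ and $\sum_iE_i=O(\Delta)$. By (6), the delivery time is at most $(1+\varepsilon/2)(1+O(\eta))\mathrm{OPT}$. Including the rounding of the paces, the approximation factor is at most $1+\varepsilon$. For each $T$, the number of choices is $2^{\Lambda^{O(1)}}$. ∎

## 6 Concluding Remarks and Future Work

On trees, fleets that form two groups of similar speeds can be scheduled almost optimally in quasi-polynomial time. This holds for both kinds of starting positions and for arbitrary overlap. Under ETH, the dependence of the exponent on the spread is optimal up to polylogarithmic factors.

Our schemes are not polynomial, and their logarithmic factors are large. Whether constant spread admits a PTAS remains open. Our bounds are also tight only in terms of $\kappa$. In terms of the speed ratio $\rho$, a constant-factor approximation needs an exponent between roughly $\rho^{1/3}$ (under ETH, by Section 3) and $\rho^{1/2}$. Finally, Lemmas 9 and 10 concern arbitrary matchings between intervals and ordered positions, so they may be useful for scheduling problems in which no job can be dropped.

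## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[2] N. Bansal, A. Chakrabarti, A. Epstein, B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. STOC 2006.

[3] S. Bartlmae, A. Hene, J. Könen, H. Röglin. Parameterized algorithms for the drone delivery problem. ISAAC 2025. arXiv:2602.04985.

[4] S. Bartlmae, A. Hene, K. Luo. On the hardness of the drone delivery problem. arXiv:2502.15194, 2025.

[5] A. Bärtschi, D. Graf, M. Mihalák. Collective fast delivery by energy-efficient agents. MFCS 2018.

[6] I. A. Carvalho, T. Erlebach, K. Papadopoulos. An efficient algorithm for the fast delivery problem. arXiv:1904.09142, 2019.

[7] V. Dujmović, D. R. Wood. Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science* 7, 2005.

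[8] T. Erlebach, K. Luo, F. C. R. Spieksma. Package delivery using drones with restricted movement areas. ISAAC 2022. arXiv:2209.12314.

[9] K. C. Huynh, J. S. B. Mitchell. Collaborative package delivery in the plane. arXiv:2611.36274, 2026.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[11] N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.

[12] K. Luo et al. The subinterval cover problem. 2025. Cited after [3].
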